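# Path Kernel Interpolation Formulas for ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, He and Morel showed that the expected output of a smooth model trained by SGD with learning rate $\eta$ is a path kernel integral up to $O(\eta)$. They left open the case of ReLU networks. We show that their formula can then fail by a constant, and we prove a corrected one. The correction is a positive definite weight in the gradient kernel, equal to the identity except within $O(\eta)$ of the activation boundaries of the training data. With this weight, the remainder is $O(\eta(1+T))$ at training time $T$, for every sequence of mini-batches and uniformly in the query, however often the boundaries are crossed. This holds on compact parameter sets for all networks with one hidden layer, and for deeper networks away from a set of codimension two. It extends to momentum, RMSprop and Adam. For the formula averaged over mini-batches, we prove that the optimal remainder is of order $\sqrt\eta$. At a slower polynomial rate, the averaged formula needs no exceptional set.

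## 1 Introduction

Kernel methods give one of the few explicit descriptions of how a prediction depends on the training data. At infinite width, the relevant kernel is the neural tangent kernel [13]. At finite width, Domingos [6] observed that gradient flow adds up the training residuals with weights $\langle\nabla f(x,\theta_t),\nabla f(x_n,\theta_t)\rangle$. At each time, these weights form a symmetric positive semidefinite kernel on the input space.

Guo, He and Morel [11] carried this description over to mini-batch training. Let $\Theta_k$ be the SGD iterates, $Z_t$ their diffusion approximation [16], and $\ell_n'(\theta)$ the derivative of the loss at the $n$-th training output. Their main theorem states that

$$
\mathbb E f(x,\Theta_K)=f(x,\Theta_0)-\mathbb E\int_0^{K\eta}\frac1N\sum_{n=1}^N\langle\nabla f(x,Z_t),\nabla f(x_n,Z_t)\rangle\,\ell'_n(Z_t)\,dt+O(\eta).\tag{1}
$$

They give analogues for momentum and RMSprop, and one for Adam with remainder $O(\sqrt\eta)$. A sequel [12] computes the second-order terms. Both papers exclude ReLU activations and the $\ell^1$ loss. The extension to ReLU networks is posed as a problem in [11], where the obstacle is identified as the repeated crossing of activation boundaries.

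Exact discrete formulas are also known, due to Bell et al. [1] for gradient descent and to Eichin et al. [8] for AdamW. They use one feature map for the query and another for the training points, so their weights are not symmetric as functions of two inputs. For smooth models trained by gradient descent, this asymmetry is $O(\eta)$. For ReLU networks it need not vanish with $\eta$.

The closest tools come from nonsmooth optimization. Subgradients satisfy a projection formula on strata [2] and a chain rule along curves [3, 5], which give asymptotic results. Lai and Song [14] and Chzhen and Schechtman [4] obtain quantitative results by projecting the iterates onto strata selected along the trajectory. The descent inequality of [4] covers all locally Lipschitz semialgebraic objectives. Its error is a power of $\eta$ with exponent below $2/(3R+3)$, where $R+1$ is the number of dimensions occurring among the strata. These works do not give kernel representations.

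Does a ReLU network trained at a finite learning rate still obey a Domingos formula with a positive semidefinite kernel? We show that it does, provided the kernel is modified in a thin layer around the activation boundaries. Our results are the following.

- **A pathwise formula with remainder $O(\eta)$** (Theorem 3.2). One kernel serves all queries, and nothing is assumed about boundary visits or the distribution of pre-activations. We need a geometric regularity condition. It always holds with one hidden layer, and it holds outside a set of codimension two at any depth.
- **Momentum, RMSprop and Adam** (Theorem 3.3). The formula keeps its form and its $O(\eta)$ remainder, including for Adam with fixed momentum.
- **An averaged formula for every ReLU network** (Theorem 3.4). Its remainder is $O(\sqrt\eta)$ under the regularity condition and a smaller explicit power of $\eta$ without it. The $\ell^1$ and hinge losses are allowed.
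- **Lower bounds** (Proposition 4.1). Formula (1) fails by a constant for a single neuron, whichever approximating process is used. The rate $\sqrt\eta$ in the averaged formula cannot be improved.

Section 2 fixes the class of models. Section 3 constructs the kernel and proves the formulas. Section 4 gives the lower bounds, and Section 5 concludes. Two auxiliary proofs are in the appendices.

## 2 Preliminaries

Let $f:\mathbb R^p\times\mathbb R^d\to\mathbb R$ be a model, $\{(x_n,y_n^*)\}_{n=1}^N$ a training set, and $\ell$ a loss. Vector outputs are treated in the same way, with matrix-valued kernels. For a batch $\mathcal B$ of size $B$, put

$$
L_{\mathcal B}(\theta)=\frac1B\sum_{n\in\mathcal B}\ell(f(x_n,\theta),y_n^*),
$$

and write $L$ for the full-batch loss. SGD is the iteration

$$
\Theta_{k+1}=\Theta_k-\eta\gamma_k,\qquad \gamma_k=\nabla L_{\mathcal B_k}(\Theta_k).\tag{2}
$$

Gradients are computed by backpropagation, with the derivative of $z^+=\max(z,0)$ taken to be $0$ at $z=0$. We now make this precise.

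### 2.1 Switching systems and backpropagation

We use a version of the abs-normal form of a piecewise smooth function [10]. A *switching system* is a list of functions

$$
z_j(\theta)=h_j\big(\theta,z_1(\theta)^+,\dots,z_{j-1}(\theta)^+\big),\qquad j=1,\dots,M,
$$

with each $h_j$ of class $C^2$. We call the $z_j$ *pre-activations*. An *output* of the system is a function $g=h(\theta,z_1^+,\dots,z_M^+)$ with $h$ of class $C^2$.

For a *pattern* $s\in\{0,1\}^M$, replacing each operation $z_j\mapsto z_j^+$ by $z_j\mapsto s_jz_j$ defines $C^2$ functions $z_j^s$ and $g^s$. The pattern is *compatible* with $\theta$ if $s_jz_j(\theta)=z_j(\theta)^+$ for all $j$. In that case, $z_j^s(\theta)=z_j(\theta)$ and $g^s(\theta)=g(\theta)$. Backpropagation uses the pattern $s(\theta)_j=\mathbf 1\{z_j(\theta)>0\}$ and returns

$$
\nabla g(\theta):=\nabla g^{s(\theta)}(\theta).
$$

We assume that $f(x,\cdot)$ is an output of a switching system whose defining functions, with their first two derivatives, are jointly continuous in $x$ and the other variables. We also assume that $\ell(\cdot,y)$ is an output of a switching system on $\mathbb R$. This covers smooth models, ReLU and leaky ReLU networks, max-pooling, and the $\ell^1$ and hinge losses.

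The *training system* lists all pre-activations used to compute the $N$ training losses. Each $L_{\mathcal B}$ is one of its outputs, and

$$
\nabla L_{\mathcal B}(\theta)=\frac1B\sum_{n\in\mathcal B}\ell'_n(\theta)\nabla f(x_n,\theta),\qquad \ell'_n(\theta):=\frac{\partial\ell}{\partial f}(f(x_n,\theta),y_n^*).\tag{3}
$$

Part (a) of the next lemma is a special case of the chain rule of [3].

**Lemma 2.1.** *Let $g$ be an output of a switching system.*

*(a) Along a Lipschitz curve $\theta_t$, we have $\frac{d}{dt}g(\theta_t)=\nabla g(\theta_t)\cdot\dot\theta_t$ for almost every $t$.*

*(b) Let the points $y_i$ share a compatible pattern and lie in a ball of radius $R$ inside a fixed bounded set. Then every convex combination $y=\sum_i t_iy_i$ satisfies*

$$
\Big|z_j(y)-\sum_i t_iz_j(y_i)\Big|\le CR^2\qquad\text{for all }j.
$$

*Proof.* (a) The locally Lipschitz functions $g(\theta_t)$ and $g^s(\theta_t)$ agree on $\{t:s(\theta_t)=s\}$. Their derivatives therefore agree almost everywhere on that set.

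(b) Let $s$ be the common pattern and put $\bar z_j=\sum_it_iz_j(y_i)$. Then $\bar z_j^+=s_j\bar z_j$, and Taylor's formula gives $z_j^s(y)=\bar z_j+O(R^2)$. Suppose the claim holds for all $l<j$. For these indices,

$$
|z_l(y)^+-s_lz_l^s(y)|\le|z_l(y)-\bar z_l|+|\bar z_l-z_l^s(y)|=O(R^2).
$$

Since $h_j$ is locally Lipschitz, $z_j(y)=z_j^s(y)+O(R^2)$. This completes the induction. ∎

### 2.2 Regular parameters

Let $\nu(\theta)$ be the number of indices $j$ with $z_j(\theta)=0$. This function is upper semicontinuous. The *switching set* is $\mathcal S=\{\nu\ge1\}$.

**Definition 2.2 (Regular parameter).** A point $\theta^*$ is *regular* if there is a constant $H$ such that

$$
\operatorname{dist}\big(\theta,\{z_j=0\text{ for all }j\in A\}\big)\le H\max_{j\in A}|z_j(\theta)|\tag{4}
$$

for all $\theta$ near $\theta^*$ and all nonempty $A\subset\{j:z_j(\theta^*)=0\}$.

A regular point may lie on any number of activation boundaries, and their normals may be linearly dependent.

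**Proposition 2.3.** *Consider a fully connected ReLU network with biases, a $C^2$ loss, and any finite set of inputs.*

*(a) With one hidden layer, every parameter is regular.*

*(b) At any depth, $\theta^*$ is regular if the following holds for each hidden neuron beyond the first layer: the inputs at which its pre-activation vanishes have affinely independent representations in the preceding layer.*

*(c) At any depth, the irregular parameters lie in a closed semialgebraic set of codimension at least two.*

The proof is in Appendix A.

We say that a compact set $\Omega$ satisfies $\mathrm{EB}(H,\epsilon_0)$ if the error bound (4) holds whenever $\operatorname{dist}(\theta,\Omega)\le\epsilon_0$ and $\max_{j\in A}|z_j(\theta)|\le\epsilon_0$. Every compact set of regular points satisfies this for some $H\ge1$ and $\epsilon_0\in(0,1]$. To see it, shrink each neighborhood in Definition 2.2 until the pre-activations that are nonzero at $\theta^*$ stay away from zero, and take a finite subcover.

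## 3 Domingos formulas for ReLU networks

We do not count boundary visits. We move each iterate slightly, by a map chosen before training, so that oscillations across the boundaries are flattened. The map is the gradient of a strongly convex function. Its Jacobian is therefore symmetric and positive definite, and it becomes the weight in the kernel.

### 3.1 A kernel weight from a convex potential

For the single pre-activation $z(\theta)=\theta_1$, a smoothed thresholding of the first coordinate would do. The difficulty is to treat many curved, intersecting boundaries with one potential. We use a proximal problem that rewards vanishing pre-activations on a hierarchy of scales, followed by a Lasry–Lions regularization [15]. Nested scales around strata also appear in [4, 14]. The idea of a convex object with flat parts adapted to a family of hyperplanes goes back at least to Dupuis and Ishii [7].

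Let $\mathcal D_\lambda$ be the set of symmetric matrices with $\lambda^{-1}I\preceq D\preceq\lambda I$. Only $D=I$ is needed for SGD.

**Lemma 3.1 (Flattening map).** *Fix a switching system, finitely many outputs $g$, a number $\lambda\ge1$ and an integer $q\ge1$. Let the compact set $\Omega$ satisfy $\mathrm{EB}(H,\epsilon_0)$ with $H\ge1$, and suppose that $\nu\le q$ within distance $\epsilon_0$ of $\Omega$. There are constants $C_*\ge1$ and $C,c>0$ with the following property. Let $\delta>0$ and put*

$$
r=(C_*H)^q\delta,\qquad\omega=r^2/\delta.
$$

*If $\omega\le c$, there are smooth maps $\Pi_D:\mathbb R^d\to\mathbb R^d$, for $D\in\mathcal D_\lambda$, such that the following hold with $P_D=(\operatorname{Jac}\Pi_D)D$.*

*(i) $P_D$ is symmetric and $C/\delta$-Lipschitz, and $0\prec P_D\preceq2D$.*

*(ii) $|\Pi_D(\theta)-\theta|\le Cr$. If $\operatorname{dist}(\theta,\mathcal S)>Cr$, then $\Pi_D(\theta)=\theta$ and $P_D(\theta)=D$.*

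*(iii) $|\Pi_D(\theta)-\Pi_{D'}(\theta)|\le C\omega\|D-D'\|$.*

*(iv) If $\theta'\in\Omega$ and $|\theta-\theta'|\le\delta$, each of the outputs satisfies*

$$
\big|P_D(\theta)\big(\nabla g(\Pi_D(\theta))-\nabla g(\theta')\big)\big|\le C\omega.
$$

*The constants depend only on $\Omega,\lambda,q,\epsilon_0,d,M$ and local $C^2$ bounds of the defining functions. They do not depend on $H$ or $\delta$.*

*Proof.* Note that $\delta\le r$ and $C_*Hr\le\omega$. The constant $C_*$ is chosen in Step 3, and $c$ is chosen last.

**Step 1: construction.** Write $|v|_D^2=v^\top D^{-1}v$. Set $\rho_0=0$ and $\rho_i=(C_*H)^{\min(i,q)}\delta$ for $i\ge1$. Define

$$
\varphi_D(u)=\min_y\tfrac12\big(|y-u|_D^2-\rho_{\nu(y)}^2\big).\tag{5}
$$

The objective is lower semicontinuous and coercive, so its set of minimizers $Y(u)$ is nonempty and compact. Taking $y=u$ shows that $\varphi_D\le0$. Hence

$$
|y-u|_D\le\rho_{\nu(y)}\le r\qquad\text{for }y\in Y(u).\tag{6}
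$$

The function $\chi(u)=\frac12|u|_D^2-\varphi_D(u)$ is finite and is a supremum of affine functions, so it is convex and continuous. We take its subgradients in the inner product of $|\cdot|_D$. Every $y\in Y(u)$ is a subgradient at $u$, and $Y$ has closed graph. The subdifferential of a finite convex function is the convex hull of the limits of its gradients at nearby points [18, Theorem 25.6]. It follows that $\partial\chi(u)=\operatorname{conv}Y(u)$.

Now put

$$
\Phi_D(\theta)=\max_u\tfrac12\big(\varphi_D(u)-|u-\theta|_D^2\big),\qquad \psi_D(\theta)=\tfrac12|\theta|_D^2-\Phi_D(\theta).
$$

Expanding the squares gives

$$
\psi_D(\theta)=\tfrac12\min_u\big\{\chi(u)+\tfrac12|u-2\theta|_D^2\big\}.
$$

Let $u(\theta)$ be the unique minimizer. By Moreau's theorem [17], the function $v\mapsto\min_u\{\chi(u)+\frac12|u-v|_D^2\}$ is convex and differentiable. Its gradient in this inner product is $1$-Lipschitz and equals $v-u\in\partial\chi(u)$, where $u$ is the minimizer. Thus $0\preceq\nabla^2\psi_D\preceq2D^{-1}$ almost everywhere, and the map $\Pi^0=D\nabla\psi_D$ satisfies

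$$
\theta=\tfrac12u(\theta)+\tfrac12\Pi^0(\theta),\qquad\Pi^0(\theta)\in\operatorname{conv}Y(u(\theta)).\tag{7}
$$

By (6), both $u(\theta)$ and $\Pi^0(\theta)$ are within $r/2$ of $\theta$ in the norm $|\cdot|_D$.

Let $\zeta_\delta$ be a standard even mollifier supported in the ball of radius $\delta$. We define

$$
\Pi_D(\theta)=\omega\theta+(1-\omega)(\Pi^0*\zeta_\delta)(\theta)=\theta-(1-\omega)D\nabla(\Phi_D*\zeta_\delta)(\theta).\tag{8}
$$

**Step 2: properties (i)–(iii).** Property (i) follows from

$$
P_D=\omega D+(1-\omega)D(\nabla^2\psi_D*\zeta_\delta)D
$$

and $\|\nabla\zeta_\delta\|_{L^1}\le C/\delta$.

The first part of (ii) follows from $|\Pi^0(\theta)-\theta|_D\le r/2$. If $\theta$ is at $|\cdot|_D$-distance more than $2r$ from $\mathcal S$, then (6) forces $Y(u(\theta))=\{u(\theta)\}$. Then (7) gives $\Pi^0(\theta)=\theta$, and mollifying gives the second part.

For (iii), insert a minimizer of (5) for $D$ into the problem for $D'$, and conversely. By (6), $|\varphi_D-\varphi_{D'}|\le Cr^2\|D-D'\|$. The same argument with the maximizers $u(\theta)$ gives this bound for $\Phi_D-\Phi_{D'}$. Now use (8), the bound on $\nabla\zeta_\delta$, and $|\nabla\Phi_D|\le Cr$.

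**Step 3: minimizers preserve signs.** Fix $\theta$ and $\theta'$ as in (iv), and let

$$
\mathcal Y=\bigcup_{|\vartheta-\theta|\le\delta}Y(u(\vartheta)).
$$

These points $\vartheta$, the points $u(\vartheta)$ and the set $\mathcal Y$ all lie within $3\sqrt\lambda\,r$ of $\theta$. Work in a fixed ball containing the unit neighborhood of $\Omega$. Let $\Lambda$ be a Lipschitz constant of all $z_j$ there. Let $C_0$ be such that the error in Lemma 2.1(b) is at most $C_0r^2$ for $R=3\sqrt\lambda\,r$. Neither constant depends on $C_*$ or $H$. Set

$$
a_1=\Lambda+C_0+1,\qquad a_2=2(a_1+\Lambda+1),\qquad C_*=3+\sqrt\lambda\,(\Lambda\sqrt\lambda+a_2).
$$

We claim that, for $u=u(\vartheta)$ as above and $y\in Y(u)$,

$$
\pm z_j(y)>0\quad\Longrightarrow\quad\pm z_j(u)>a_2\delta.\tag{9}
$$

Let $i=\nu(y)\le q$ and $\tau=(C_*H)^i\delta$, so that $\max(\rho_i,\delta)\le\tau\le r$. Suppose that

$$
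0<|z_j(y)|\le(\Lambda\sqrt\lambda+a_2)\tau.
$$

For small $c$ we may apply (4) at $y$, with $A$ consisting of $j$ and the $i$ indices that vanish at $y$. This gives a point $y'$ with

$$
\nu(y')\ge i+1,\qquad|y'-y|_D\le(C_*-3)H\tau\le\omega.
$$

For small $c$, the point $y'$ is within $\epsilon_0$ of $\Omega$, so $i+1\le q$. Using (6), we get

$$
\rho_{\nu(y')}\ge C_*H\tau>\rho_i+|y'-u|_D.
$$

Therefore

$$
|y'-u|_D^2-\rho_{\nu(y')}^2<-\rho_i^2\le|y-u|_D^2-\rho_i^2,
$$

which contradicts the minimality of $y$. So every nonzero $z_j(y)$ exceeds $(\Lambda\sqrt\lambda+a_2)\tau$ in absolute value. Since $|z_j(u)-z_j(y)|\le\Lambda\sqrt\lambda\,\tau$, claim (9) follows.

**Step 4: two patterns compatible with all of $\mathcal Y$.** Suppose that $y\in Y(u)$, where $u=u(\vartheta)$, and that $\pm z_j(y)>0$. By (9), the pattern $s(u)$ is compatible with every point of $Y(u)$, and $\pm z_j\ge0$ on $Y(u)$. Apply Lemma 2.1(b) to the representation (7) of $\vartheta$. This gives $\pm z_j(\vartheta)>a_2\delta/2-C_0r^2$. For small $c$ we have $C_0r^2=C_0\omega\delta\le\delta$. Since $|\vartheta-\theta|\le\delta$, we conclude that

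$$
y\in\mathcal Y,\quad\pm z_j(y)>0\quad\Longrightarrow\quad\pm z_j(\theta)>a_1\delta.\tag{10}
$$

Let $J=\{j:|z_j(\theta)|\le a_1\delta\}$. Call a pattern *admissible* if it agrees with $s(\theta)$ outside $J$. By (10), the $z_j$ with $j\in J$ vanish on $\mathcal Y$. On $\mathcal Y$, each of the others is zero or has the sign of $z_j(\theta)$. Thus every admissible pattern is compatible with every point of $\mathcal Y$.

The pattern $s(\theta')$ is admissible because $a_1>\Lambda$. The pattern $s(\Pi_D(\theta))$ is admissible too. Indeed, (7) and (8) give $\Pi_D(\theta)=\omega\theta+(1-\omega)\bar y$, with $\bar y$ in the closed convex hull of $\mathcal Y$. The pattern $s(\theta)$ is compatible with $\theta$ and with $\mathcal Y$. If $\pm z_j(\theta)>a_1\delta$, then Lemma 2.1(b) and continuity yield

$$
\pm z_j(\Pi_D(\theta))\ge\omega a_1\delta-C_0r^2=(a_1-C_0)r^2>0.
$$

**Step 5: property (iv).** Put $\Gamma=g^{s(\Pi_D(\theta))}-g^{s(\theta')}$ and $v=\nabla\Gamma(\theta)$. By Step 4, the $C^2$ function $\Gamma$ vanishes on $\mathcal Y$. Taylor's formula gives

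$$
|\Gamma(\theta)+v\cdot(y-\theta)|\le Cr^2
$$

on $\mathcal Y$, and hence on its convex hull. So $\vartheta\mapsto v\cdot\Pi^0(\vartheta)$ is within $Cr^2$ of a constant on the ball $|\vartheta-\theta|\le\delta$. The gradient at $\theta$ of its convolution with $\zeta_\delta$ is then at most $Cr^2/\delta=C\omega$.

By (8), $|\operatorname{Jac}\Pi_D(\theta)^\top v|\le C\omega$. Since $P_D=P_D^\top=D(\operatorname{Jac}\Pi_D)^\top$, we obtain $|P_D(\theta)v|\le C\omega$. Finally,

$$
\nabla g(\Pi_D(\theta))-\nabla g(\theta')=v+O(r),
$$

and (iv) follows. ∎

The two gradients in (iv) may differ by a vector of order one, because they can come from different activation patterns. The lemma says that the weight nearly annihilates this difference.

### 3.2 Pathwise Domingos theorem for SGD

Given a path $Z_t$ and symmetric positive definite matrices $P_t$, we use a weighted gradient kernel of the kind introduced in [11] for adaptive methods:

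$$
\mathcal K_t(x,x')=\nabla f(x,Z_t)^\top P_t\,\nabla f(x',Z_t).
$$

It is symmetric and positive semidefinite on all of $\mathbb R^p$. We write $\mathcal B(t)=\mathcal B_{\lfloor t/\eta\rfloor}$.

**Theorem 3.2 (Domingos theorem for ReLU networks, SGD).** *Let $\Omega$ be a compact set of regular parameters of the training system, and let $\mathcal X\subset\mathbb R^p$ be compact. There are $C,\eta_0>0$ such that, for each $\eta\le\eta_0$, there is a smooth map $\Pi:\mathbb R^d\to\mathbb R^d$ with the following property.*

*Take any $K\ge1$ and any sequence of batches for which the iterates (2) satisfy $\Theta_0,\dots,\Theta_{K-1}\in\Omega$. Put $T=K\eta$, let $U_t$ be the piecewise linear path with $U_{k\eta}=\Theta_k$, and set*

$$
Z_t=\Pi(U_t),\qquad P_t=\operatorname{Jac}\Pi(U_t).
$$

*Then $|Z_t-U_t|\le C\eta$, the matrix $P_t$ is symmetric with $0\prec P_t\preceq2I$, and $P_t=I$ whenever $\operatorname{dist}(U_t,\mathcal S)>C\eta$. Moreover,*

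$$
\sup_{x\in\mathcal X}\left|f(x,\Theta_K)-f(x,\Theta_0)+\int_0^T\frac1B\sum_{n\in\mathcal B(t)}\mathcal K_t(x,x_n)\,\ell_n'(Z_t)\,dt\right|\le C\eta(1+T).\tag{11}
$$

*Proof.* Let $G\ge1$ bound all $|\nabla L_{\mathcal B}|$ on $\Omega$, and put $q=\max(1,\max_\Omega\nu)$. By upper semicontinuity, $\nu\le q$ near $\Omega$. Apply Lemma 3.1 to the outputs $L_{\mathcal B}$ with $\delta=G\eta$, and take $\Pi=\Pi_I$. Since $H$ is fixed, both $r$ and $\omega$ are $O(\eta)$. The claims about $Z_t$ and $P_t$ follow from (i) and (ii).

For $k\eta<t<(k+1)\eta$, we have $|U_t-\Theta_k|\le\delta$. Property (iv) gives

$$
\dot Z_t=-P_t\nabla L_{\mathcal B_k}(\Theta_k)=-P_t\nabla L_{\mathcal B_k}(Z_t)+O(\eta).\tag{12}
$$

The gradients $\nabla f(x,\theta)$ are bounded uniformly for $x\in\mathcal X$ and $\theta$ in a bounded set. Apply Lemma 2.1(a) to the switching system of $f(x,\cdot)$, and use (12) and (3). For almost every $t$,

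$$
\frac d{dt}f(x,Z_t)=-\frac1B\sum_{n\in\mathcal B(t)}\mathcal K_t(x,x_n)\,\ell'_n(Z_t)+O(\eta).
$$

Integrate over $[0,T]$. Replacing $Z_0$ and $Z_T$ by $\Theta_0$ and $\Theta_K$ costs $O(\eta)$. ∎

The map $\Pi$ does not depend on the query, the sequence of batches or the horizon. Equation (12) explains the result: after a displacement of size $O(\eta)$, SGD follows a preconditioned gradient flow of the current batch loss, with velocity error $O(\eta)$. For a smooth model, $\Pi$ is the identity and $\mathcal K_t$ is the usual gradient kernel.

### 3.3 Momentum and adaptive optimizers

Fix $\beta_1\in[0,1)$ and $\varepsilon>0$. With $\gamma_k=\nabla L_{\mathcal B_k}(\Theta_k)$ and $m_0=v_0=0$, consider

$$
\begin{aligned}
m_{k+1}&=\beta_1m_k+(1-\beta_1)\gamma_k,\\
v_{k+1}&=(1-w_k)v_k+w_k\,\gamma_k\odot\gamma_k,\\
\Theta_{k+1}&=\Theta_k-\eta D_km_{k+1}.
\end{aligned}
$$

The three optimizers correspond to the following choices, where $\beta_2\in[0,1)$.

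| Optimizer | $w_k$ | $D_k$ |
|---|---|---|
| SGD with momentum | not used | $(1-\beta_1)^{-1}I$ |
| RMSprop ($\beta_1=0$) | $1-\beta_2$ | $\operatorname{diag}(\sqrt{v_{k+1}}+\varepsilon)^{-1}$ |
| Adam | $\dfrac{1-\beta_2}{1-\beta_2^{k+1}}$ | $(1-\beta_1^{k+1})^{-1}\operatorname{diag}(\sqrt{v_{k+1}}+\varepsilon)^{-1}$ |

For Adam, $v_k$ is the bias-corrected second moment. Given a horizon $K$, set $D_k=D_{K-1}$ for $k\ge K$ and define

$$
\bar D_k=(1-\beta_1)\sum_{i\ge0}\beta_1^iD_{k+i}.
$$

This is the total preconditioner that $\gamma_k$ receives while it remains in the momentum.

**Theorem 3.3 (Domingos theorem for momentum, RMSprop and Adam).** *Let $\Omega$ and $\mathcal X$ be as in Theorem 3.2, and fix $\mu,d_0>0$. For RMSprop and Adam, assume $1-\beta_2\le\mu\eta$. For Adam, assume also $\operatorname{dist}(\Theta_0,\mathcal S)\ge d_0$. Neither assumption is needed if $\mathcal S$ is empty.*

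*There are $C,\eta_0>0$ such that, for $\eta\le\eta_0$, every run with $\Theta_0,\dots,\Theta_{K-1}\in\Omega$ satisfies (11), with the path $Z_t$ and symmetric weights $P_t$ defined in (13) below. For $k\eta\le t<(k+1)\eta$,*

$$
|Z_t-\Theta_k|\le C\eta,\qquad0\prec P_t\preceq2\bar D_k,
$$

*and $P_t=\bar D_k$ whenever $\operatorname{dist}(\Theta_k,\mathcal S)>C\eta$.*

*Proof.* With $G$ as before, $|m_k|\le G$ and the entries of $v_k$ lie in $[0,G^2]$. So all $D_k$ and $\bar D_k$ belong to a fixed $\mathcal D_\lambda$.

We use a preconditioned form of the usual shifted sequence for momentum methods [9]:

$$
U_{k\eta}=\Theta_k-\eta\frac{\beta_1}{1-\beta_1}\bar D_km_k.
$$

The identity $\bar D_k=(1-\beta_1)D_k+\beta_1\bar D_{k+1}$ gives

$$
U_{(k+1)\eta}=\Theta_k-\frac{\eta}{1-\beta_1}\bar D_km_{k+1}=U_{k\eta}-\eta\bar D_k\gamma_k.
$$

Interpolate $U$ linearly. On the $k$-th time interval, $|U_t-\Theta_k|\le\delta:=\lambda G\eta/(1-\beta_1)$. Apply Lemma 3.1 with this $\delta$ and set

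$$
Z_t=\Pi_{\bar D_k}(U_t),\qquad P_t=P_{\bar D_k}(U_t),\qquad k\eta\le t<(k+1)\eta.\tag{13}
$$

The claims about $Z_t$ and $P_t$ follow from (i) and (ii). Within each interval, $\dot Z_t=-P_t\gamma_k$, so (12) holds by (iv).

The only new feature is that $Z$ may jump at the times $k\eta$. By (ii), there are no jumps before the first index $k_0\ge1$ with $\operatorname{dist}(U_{k_0\eta},\mathcal S)\le Cr$. By (iii), the total size of the jumps is at most

$$
C\eta\sum_{k\ge k_0}\|\bar D_k-\bar D_{k-1}\|\le C\eta\sum_{k=k_0}^{K-1}\|D_k-D_{k-1}\|.\tag{14}
$$

The inequality holds because $\bar D$ is an average of forward shifts of $D$. The last sum is zero for SGD with momentum, and it is empty if $\mathcal S$ is empty. In the remaining cases, it is at most $C(1+T)$ by Appendix B. Integrating as in Theorem 3.2 and adding the jumps proves (11). ∎

The scaling $1-\beta_2=O(\eta)$ is the one used in [11]. The Adam theorem there lets $\beta_1$ tend to $1$ and has remainder $O(\sqrt\eta)$. Here $\beta_1$ is fixed, as in practice, and the remainder is $O(\eta)$. Without the assumption on $\Theta_0$, the same proof adds a term $C\eta\log(1/\eta)$.

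### 3.4 Expected output and the training residual

Formula (11) uses the batches that were actually drawn. We now average over batches, as in (1), and remove the regularity condition. The kernel is evaluated at the iterates themselves. For a matrix field $P$, write

$$
\mathcal K^P_\theta(x,x')=\nabla f(x,\theta)^\top P(\theta)\nabla f(x',\theta).
$$

**Theorem 3.4 (Averaged Domingos theorem).** *Let $\Omega$ be any compact set and $\mathcal X_0$ a finite set of queries. Add the pre-activations of these queries to the training system, and put $q=\max_\Omega\nu$. Define*

$$
\alpha=\begin{cases}1&\text{if }q=0,\\[2pt] 1/2&\text{if }q\ge1\text{ and every point of }\Omega\text{ is regular},\\[2pt] 1/(2q+2)&\text{otherwise.}\end{cases}
$$

*For all small $\eta$, there is a deterministic smooth field of symmetric matrices $0\prec P\preceq2I$ with the following properties. First, $P(\theta)=I$ at every $\theta\in\Omega$ with $\min_j|z_j(\theta)|>C\sqrt\eta$. Second, run SGD with independent uniform batches, and let*

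$$
\sigma=\min\big(K,\inf\{k:\Theta_k\notin\Omega\}\big),\qquad T=K\eta.
$$

*Then, for $x\in\mathcal X_0$ and uniformly in $K$ and $\Theta_0\in\Omega$,*

$$
\mathbb Ef(x,\Theta_\sigma)=f(x,\Theta_0)-\mathbb E\sum_{k<\sigma}\frac\eta N\sum_{n=1}^N\mathcal K^P_{\Theta_k}(x,x_n)\,\ell'_n(\Theta_k)+O\big(\eta^\alpha(1+T)\big).\tag{15}
$$

*Proof.* Let $g$ be $L$ or one of the functions $f(x,\cdot)$ with $x\in\mathcal X_0$. We construct one field $P$, and for each $g$ a function $F$, such that $F-g=O(\eta^\alpha)$ near $\Omega$ and

$$
F(\theta+v)-F(\theta)=\nabla g(\theta)^\top P(\theta)v+O(\eta^{1+\alpha}),\qquad\theta\in\Omega,\quad|v|\le G\eta.\tag{16}
$$

This suffices. The event $\{k<\sigma\}$ and the point $\Theta_k$ are independent of $\mathcal B_k$. Taking $v=-\eta\gamma_k$, summing and taking expectations gives

$$
\mathbb Eg(\Theta_\sigma)=g(\Theta_0)-\eta\,\mathbb E\sum_{k<\sigma}\nabla g(\Theta_k)^\top P(\Theta_k)\nabla L(\Theta_k)+O\big(\eta^\alpha(1+T)\big).\tag{17}
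$$

For $g=f(x,\cdot)$, this is (15).

*The case $q=0$.* Here $g$ is $C^2$ near $\Omega$. Take $F=g$ and $P=I$.

*The regular case.* Apply Lemma 3.1 with $\delta=\sqrt\eta$, and take $F=g\circ\Pi_I$ and $P=P_I$. By Lemma 2.1(a), followed by (iv) and (i),

$$
\begin{aligned}
F(\theta+v)-F(\theta)&=\int_0^1\nabla g(\Pi_I(\theta+tv))^\top P(\theta+tv)\,v\,dt\\
&=\nabla g(\theta)^\top P(\theta)v+O\big(\eta(\omega+\eta/\delta)\big).
\end{aligned}\tag{18}
$$

Also $F-g=O(r)$. Since $r$, $\omega$ and $\eta/\delta$ are all $O(\sqrt\eta)$, this proves (16).

*The general case.* We make the system regular by adding one auxiliary parameter for each pre-activation. For $0<\kappa\le1$ and $\xi\in\mathbb R^M$, define

$$
\hat z_j(\theta,\xi)=h_j(\theta,\hat z_1^+,\dots,\hat z_{j-1}^+)+\kappa\xi_j,\qquad\hat g=h(\theta,\hat z_1^+,\dots,\hat z_M^+).
$$

The local $C^2$ bounds are uniform in $\kappa$. On a neighborhood of $\Omega\times\{0\}$ that does not depend on $\kappa$, at most $q$ of the $\hat z_j$ vanish together. Moreover,

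$$
\hat g(\theta,0)=g(\theta),\qquad\nabla\hat g(\theta,0)=\big(\nabla g(\theta),O(\kappa)\big).\tag{19}
$$

On that neighborhood, (4) holds with $H=C/\kappa$. Indeed, given $(\theta,\xi)$ and $A$, put $t_j=0$ for $j\in A$ and $t_j=\hat z_j(\theta,\xi)$ otherwise. Define $\xi'$ by

$$
\kappa\xi_j'=t_j-h_j(\theta,t_1^+,\dots,t_{j-1}^+).
$$

Then $\hat z_j(\theta,\xi')=t_j$ for all $j$, and $\kappa|\xi'-\xi|\le C\max_{j\in A}|\hat z_j(\theta,\xi)|$.

Apply Lemma 3.1 to the enlarged system with $\kappa=\eta^\alpha$ and $\delta=\eta^{1-\alpha}$. Its constants do not depend on $H$, and $(q+1)\alpha=1/2$. Hence

$$
r=O(\kappa^{-q}\delta)=O(\sqrt\eta),\qquad\omega=O(\eta^\alpha),\qquad\eta/\delta=\eta^\alpha.
$$

Take $F(\theta)=\hat g(\Pi_I(\theta,0))$, and let $P(\theta)$ be the upper left $d\times d$ block of $P_I(\theta,0)$. Then $F-g=O(\sqrt\eta)$. Apply (18) at $(\theta,0)$ with increment $(v,0)$. By (19), the remaining block contributes $O(\kappa\eta)$, so (16) holds.

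In both constructions $r=O(\sqrt\eta)$ and the pre-activations are uniformly Lipschitz near $\Omega$. Property (ii) therefore gives $P(\theta)=I$ when $\min_j|z_j(\theta)|>C\sqrt\eta$. ∎

For $q=0$, formula (15) is (1) with the iterates in place of the diffusion. For $q\ge1$, positivity of the kernel preserves two consequences of the smooth theory.

**Corollary 3.5.** *(a) In Theorem 3.2, full-batch training satisfies $L(\Theta_K)\le L(\Theta_0)+C\eta(1+T)$.*

*(b) In Theorem 3.4, let $\mathbf K_k$ be the Gram matrix of $\mathcal K^P_{\Theta_k}$ on the training set, and let $e_k=N^{-1}(\ell'_n(\Theta_k))_{n\le N}$. Then*

$$
\frac1K\,\mathbb E\sum_{k<\sigma}\big|\mathbf K_k^{1/2}e_k\big|^2\le C\big(T^{-1}+\eta^\alpha\big).
$$

*Proof.* For (a), equation (12) and $P_t\succ0$ give $\frac d{dt}L(Z_t)\le C\eta$ almost everywhere. Integrate, and use $|Z_t-U_t|\le C\eta$ at the endpoints. For (b), take $g=L$ in (17). The loss is bounded near $\Omega$, and $\nabla L^\top P\nabla L=e_k^\top\mathbf K_ke_k$ at $\Theta_k$ by (3). ∎

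Part (b) says that, on average over training, the kernel nearly annihilates the residual. It is a training-set analogue of the null-space theorem in [11], with no stationarity assumption.

## 4 Lower bounds from a single neuron

Consider

$$
f(x,\theta)=a(wx+b)^++c,\qquad\theta=(a,w,b,c),\qquad\ell(u,y)=\tfrac12(u-y)^2,
$$

and put $\theta^*=(1,1,0,0)$. All parameters are regular by Proposition 2.3(a). We run SGD with independent uniform batches for $K=\lfloor T/\eta\rfloor$ steps.

**Proposition 4.1.** *For every sufficiently small fixed $T>0$, the following hold.*

*(a) Take the data $(-1,1),(0,-2),(1,3),(2,1)$, any batch size, and any $\Theta_0$ in a sufficiently small neighborhood of $\theta^*$. Let $Z=Z^\eta$ be any family of measurable processes such that*

$$
\sup_{t\le K\eta}\big|\mathbb E\phi(Z_t)-\mathbb E\phi(\Theta_{\lfloor t/\eta\rfloor})\big|\to0\qquad(\eta\to0)
$$

*for every polynomial $\phi$. Then the remainder $R(x)$ in (1) satisfies*

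$$
\liminf_{\eta\to0}\max\big(|R(0)|,|R(1)|\big)\ge T/13.
$$

*(b) Take the data $(1,0),(2,4),(3,2)$, with $B=1$ and $\Theta_0=\theta^*$. For any weights of norm at most $2$, even random ones, the remainder in (15) at $x=0$, with $\sigma=K$, is at least $\frac12\sqrt{\eta T}$ for all small $\eta$.*

*Proof.* Write $\Delta=\theta-\theta^*$ and $\Delta_k=\Theta_k-\theta^*$. On the ball $|\Delta|\le1/4$, the neuron is inactive at $x=-1$ and active for $x\ge1$. Gradients are bounded on this ball. If $T$ and $|\Delta_0|$ are small, all the iterates therefore stay in it.

(a) The residuals at $\theta^*$ are $-1,2,-2,1$. Put $s=\mathbf 1\{b>0\}$. Up to $O(|\Delta|)$, the gradients of $f$ at the four inputs are

$$
(0,0,0,1),\quad(0,0,s,1),\quad(1,1,1,1),\quad(2,2,1,1).
$$

Thus $\nabla L=\frac14(0,0,2s-1,0)+O(|\Delta|)$, and $\nabla L\cdot\Delta\ge-C|\Delta|^2$. It follows that

$$
\mathbb E|\Delta_{k+1}|^2\le(1+C\eta)\mathbb E|\Delta_k|^2+C\eta^2,
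$$

and hence

$$
\mathbb E|\Delta_k|^2\le C(|\Delta_0|^2+\eta T),\qquad k\le K.\tag{20}
$$

Since $(2s-1)^2=1$, we also have

$$
\big(2\nabla f(0,\theta)-\nabla f(1,\theta)\big)\cdot\nabla L(\theta)=\tfrac14+O(|\Delta|+|\Delta|^4).\tag{21}
$$

This holds on all of $\mathbb R^4$, because the left side has at most quartic growth.

Apply the hypothesis on $Z$ to $\phi=|\Delta|^2+|\Delta|^4$. By (20), the error term in (21), evaluated at $Z_t$, has expectation $O(|\Delta_0|)+o(1)$. The same bound holds for $\mathbb Ef(x,\Theta_K)-f(x,\Theta_0)$. Integrating (21) gives

$$
2R(0)-R(1)=T/4+O(|\Delta_0|)+o(1).
$$

The claim follows for small $|\Delta_0|$.

(b) The residuals at $\theta^*$ are $1,-2,1$, so $\nabla L(\theta^*)=0$. All training losses are smooth on the ball, and (20) holds with $\Delta_0=0$. The kernel term in (15) is therefore $O(T\sqrt{\eta T})$.

Put $S=-\eta\sum_{k<K}\nabla L_{\mathcal B_k}(\theta^*)$. By (20), $\mathbb E|\Delta_K-S|=O(T\sqrt{\eta T})$. Since $f(0,\theta)=b^++c+O(|\Delta|^2)$ and $\mathbb ES=0$,

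$$
\mathbb Ef(0,\Theta_K)-f(0,\Theta_0)=\mathbb ES_b^++O(T\sqrt{\eta T}+\eta).
$$

The coordinate $S_b$ is $\eta$ times a sum of $K$ independent, identically distributed, centered variables of variance $2$. The central limit theorem and uniform integrability give $\mathbb ES_b^+\sim\sqrt{\eta T/\pi}$. Since $\pi^{-1/2}>1/2$, the claim follows for small $T$. ∎

In (a), the iterates oscillate across an attracting boundary. The predictions hardly move, while the unweighted kernel keeps accumulating corrections. Taking $B=N$ shows that the weight cannot be removed from Theorem 3.2. In (b), mini-batch noise moves the expected prediction although the mean gradient is almost zero. Formula (11) captures this effect at order $\eta$ because it retains the batches.

## 5 Conclusion

The stochastic Domingos formula does not extend unchanged to ReLU networks. It does extend once the gradient kernel is given a bounded positive definite weight near the activation boundaries. On compact sets of regular parameters, the resulting formula holds along every run with the $O(\eta)$ remainder of the smooth theory. Averaging over batches gives the optimal rate $\sqrt\eta$.

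Some limitations remain. Our constants grow exponentially with the number of pre-activations that can vanish together. The weight in Theorem 3.4 depends on the finite set of queries, unlike the one in Theorem 3.2. At irregular parameters of deep networks, we obtain only the exponent $1/(2q+2)$, and we do not know whether its dependence on $q$ is necessary.

## Appendix A. Proof of Proposition 2.3

Let $a^l(x,\theta)$ be the output of layer $l$, with $a^0=x$. For a nonempty set $E$ of input indices, let $X_E^l(\theta)$ be the matrix with rows $(a^{l-1}(x_n,\theta),1)$, $n\in E$. It is continuous in $\theta$ and depends only on the layers before $l$. A neuron of layer $l$ with weight and bias vector $w$ has pre-activations $X_E^lw$ on $E$.

We show that $\theta^*$ is regular under the following condition: $X_E^l$ has constant rank near $\theta^*$ whenever some neuron of layer $l$ has zero pre-activation on all of $E$ at $\theta^*$. The pseudoinverses of these matrices are then bounded near $\theta^*$.

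Take $\theta$ near $\theta^*$ and $A$ as in Definition 2.2, and put $\epsilon=\max_{j\in A}|z_j(\theta)|$. We modify the layers in increasing order. Suppose that the earlier layers have been changed by $O(\epsilon)$. The pre-activations of layer $l$ listed in $A$ are then still $O(\epsilon)$. For each neuron of that layer, let $E$ be the set of inputs paired with it in $A$. If $E$ is nonempty, replace $w$ by

$$
w-(X_E^l)^\dagger X_E^lw,
$$

where $X_E^l$ is evaluated at the modified parameter. This changes $w$ by $O(\epsilon)$, makes the required pre-activations vanish, and leaves the earlier layers unchanged. After the last hidden layer, we have proved (4).

The matrices $X_E^1$ are constant, which gives (a). Full row rank persists under small perturbations, which gives (b).

For (c), let $W_l$ be the set where the rank of some $X_E^l$ is not locally constant. It is closed and semialgebraic. It is nowhere dense, because a rank is locally constant wherever it attains its maximum over an open set. So $W_l$ has codimension at least one, and it is defined by the layers before $l$. An irregular parameter lies in some $W_l$ and also makes a pre-activation of layer $l$ vanish. That equation determines one bias of layer $l$ from the other parameters, which lowers the dimension by one more. ∎

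## Appendix B. Variation of the preconditioners

We bound the last sum in (14). Each coordinate of $\sqrt{v_k}$ lies in $[0,G]$. Since $\sqrt{1-w_k}\ge1-w_k$, it decreases by at most $Gw_k$ in step $k$. Its total variation over the steps $k_0,\dots,K-1$ is therefore at most $G+2G\sum_{k=k_0}^{K-1}w_k$.

The map $t\mapsto(t+\varepsilon)^{-1}$ is Lipschitz on $[0,\infty)$, and the factor $(1-\beta_1^{k+1})^{-1}$ is monotone and bounded. Hence

$$
\sum_{k=k_0}^{K-1}\|D_k-D_{k-1}\|\le C\Big(1+\sum_{k=k_0}^{K-1}w_k\Big).
$$

For RMSprop, $w_k\le\mu\eta$. For Adam,

$$
w_k=1-\beta_2+\frac{\beta_2^{k+1}}{1+\beta_2+\dots+\beta_2^k}\le\mu\eta+\frac1{k+1}.
$$

The path $U$ starts at distance at least $d_0$ from $\mathcal S$ and has speed at most $\lambda G$. For small $\eta$ this gives $k_0\ge d_0/(2\lambda G\eta)$, so $w_k\le C\eta$ for $k\ge k_0$. In both cases the variation is at most $C(1+T)$. Without the assumption on $\Theta_0$, the harmonic sum adds at most $C(1+\log K)\le C(1+T+\log(1/\eta))$. ∎
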